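# Sequential upper and lower bounds on moments of distributions at the optimal rate in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference and signal processing rely on moments of densities that are known only up to a constant, and some applications need a guaranteed enclosure of these moments. Martin, Chouzenoux and Elvira recently built such enclosures from Gaussian tangent envelopes. Their convergence theorem covers monomials in dimension one, assumes a refinement property of the tangency points, and gives no rate for the total gap.

In this paper, we give a rule for selecting the tangency points that needs no refinement assumption and works in every dimension $d$. For a log-concave target, after an initialization whose cost is logarithmic in the conditioning, $n$ evaluations enclose the normalizing constant within a factor $\exp(Cd\,n^{-2/d})$, where $C$ is an absolute constant. The same points enclose all polynomial moments at the rate $n^{-2/d}$. A matching lower bound determines the minimax gap, jointly in $n$, $d$ and the condition number. The rate extends to the original Gaussian envelopes and, with a target-dependent constant, to multimodal targets.

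## 1. Introduction and Problem Statement

### 1.1. Introduction

Integrals against an unnormalized density are usually estimated by Monte Carlo methods. For strongly log-concave and log-smooth targets their cost is polynomial in the dimension [2], but their guarantees hold only with high probability. Envelope methods trap the density between two tractable functions, and so give bounds that always hold. In dimension one, tangents and chords of the log-density underlie adaptive rejection sampling [3], with asymptotically optimal points described in [4]. Higher-order envelopes are treated in [5], and the sandwich algorithm approximates a convex function on a segment at the rate $n^{-2}$ [6].

In higher dimension, most of the theory concerns convex bodies. Kamenev analyzed adaptive polytope approximation [7]. Naszódi, Nazarov and Ryabogin proved that $C^D\varepsilon^{-(D-1)/2}$ vertices approximate any centered body in $\mathbb R^D$ up to a dilation $1+\varepsilon$ [8]; another construction is in [9]. Deterministic volume estimation from an oracle is studied in [10] and, in constant dimension, in [11]. For functions, polyhedral approximations of log-concave densities are built in [12], and asymptotically optimal approximation by tangent planes, or Bregman quantization, is studied in [13, 14]. These last works treat the function as known, whereas a certified method must discover it and prove its own accuracy.

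Our starting point is the method of Martin, Chouzenoux and Elvira [1], which refines Gaussian tangent envelopes one point at a time. Their Theorem 1 states that the bounds converge when $d=1$, the test function is a monomial, and the tangency points become dense in a compact interval determined by the tolerance. They note that their adaptive rule does not by itself enforce this property. For dyadic grids they obtain a first-order estimate on compact sets. They also propose a multidimensional method without a convergence proof, and list multimodal targets as future work.

### 1.2. Problem Statement

For $\phi,f:\mathbb R^d\to\mathbb R$, we seek upper and lower bounds on

$$\mathcal I(f)=\int_{\mathbb R^d}f(x)\pi(x)\,dx,\qquad \pi=e^{-\phi},\qquad \mathcal Z=\mathcal I(1).$$

An *evaluation* at $t$ returns $\phi(t)$ and $\nabla\phi(t)$. For a nonsmooth convex $\phi$, the latter is any fixed choice of subgradient. We write $\ell_t(x)=\phi(t)+\langle\nabla\phi(t),x-t\rangle$. Cost is measured by the number of evaluations, and all other computations are taken to be exact. The letters $C,c$ denote positive absolute constants that may change from line to line.

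**Assumption 1.** The function $\phi$ is convex, and at one known point $t=t_1$ there are known positive definite matrices $A(t),B(t)$ such that, for all $x$,

$$\tfrac12(x-t)^\top B(t)(x-t)\le\phi(x)-\ell_t(x)\le\tfrac12(x-t)^\top A(t)(x-t).\tag{1}$$

Let $\kappa_1$ be the largest eigenvalue of $B(t_1)^{-1}A(t_1)$, and set

$$\Delta=\nabla\phi(t_1)^\top B(t_1)^{-1}\nabla\phi(t_1),\qquad \Lambda=2\kappa_1(1+\Delta).$$

The setting of [1] is the following stronger one.

**Assumption 2.** The function $\phi$ is differentiable, and (1) holds at every $t$ with known positive definite $A(t),B(t)$.

### 1.3. Paper Contributions and Outline

We construct one sequence of tangency points, independent of $f$ and of any tolerance, and prove four results.

- Under Assumption 1, the relative gap is $O(n^{-2/d})$ for every polynomial $f$, with a constant that does not depend on the target (Theorem 1). Enclosing $\mathcal Z$ to relative precision $\varepsilon\le1$ takes at most $(Cd/\varepsilon)^{d/2}+Cd^3\log\Lambda$ evaluations.
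- Along this sequence, the Gaussian bounds of [1] converge in every dimension with no refinement hypothesis. They inherit the rate when the curvature ratio is bounded (Theorem 2).
- No deterministic certified method does better. At condition number $\kappa$, the minimax relative gap has order $(1-1/\kappa)\,d\,n^{-2/d}$ once $n$ exceeds an explicit threshold (Theorem 3 and Corollary 1).
- The rate $n^{-2/d}$ persists for non-polynomial $f$ and for targets that are not log-concave (Theorem 4).

Several ingredients are borrowed. Bounding a greedy method by a packing number follows Kamenev [7]. Packing the sums of points and normals goes back to Bronshtein and Ivanov [15], and the chains of dilates in Lemma 3 are modeled on [8, Lemma 3]. The initialization combines ellipsoidal rounding, used for log-concave sampling in [16], with a search for a center by volume growth, in the spirit of [10].

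Section 2 defines the envelopes and Section 3 the selection rule. Section 4 contains the convergence analysis. Sections 5, 6 and 7 treat the Gaussian envelopes, optimality, and non log-concave targets. Four classical results, (F1)–(F4), are stated in Appendix A.

## 2. Construction of the integral bounds

Any two functions $0\le\underline C\le\pi\le\overline C$ with $\int|f|\overline C<\infty$ give

$$\int f^+\underline C-\int f^-\overline C\ \le\ \mathcal I(f)\ \le\ \int f^+\overline C-\int f^-\underline C.\tag{2}$$

The *gap* between these bounds is $\int|f|(\overline C-\underline C)$. We use two pairs of envelopes, both built on the evaluated points $t_1,\dots,t_n$.

### 2.1. Log-affine envelopes

For convex $\phi$, let

$$L_n=\max_{j\le n}\ell_{t_j},\qquad U_n(x)=\min\Big\{\sum_j\gamma_j\phi(t_j):\ \gamma_j\ge0,\ \sum_j\gamma_j=1,\ \sum_j\gamma_jt_j=x\Big\},$$

with $\min\emptyset=+\infty$. Then $e^{-U_n}\le\pi\le e^{-L_n}$. For $d=1$ these are the envelopes of [3]. Their gap is denoted by $G^{(n)}(f)$, and the resulting bounds on $\mathcal Z$ by $\underline{\mathcal Z}^{(n)}$ and $\overline{\mathcal Z}^{(n)}$.

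### 2.2. Gaussian envelopes

Under Assumption 2, let

$$\underline b(x;t)=e^{-\ell_t(x)-\frac12(x-t)^\top A(t)(x-t)},\qquad \overline b(x;t)=e^{-\ell_t(x)-\frac12(x-t)^\top B(t)(x-t)}.$$

The envelopes of [1] are $\max_j\underline b(\cdot;t_j)\le\pi\le\min_j\overline b(\cdot;t_j)$. Their gap is denoted by $G_{\rm g}^{(n)}(f)$.

## 3. Sequential refinement of the bounds

In Sections 3 and 4, Assumption 1 holds. An affine change of variables preserves degrees and multiplies all integrals by the same constant, so we take $t_1=0$ and $B(t_1)=I$. Then

$$-\sqrt\Delta\,|x|+\tfrac12|x|^2\le\phi(x)-\phi(0)\le\sqrt\Delta\,|x|+\tfrac{\kappa_1}2|x|^2.\tag{3}$$

### 3.1. From the target to a convex body

We map the whole epigraph of $\phi$ to a bounded convex set, which avoids truncating the tails. The first step of Algorithm 1 provides an evaluated point $x_0$ with

$$\phi(x_0)\le\min\{\phi(0),\ \min\phi+d\}.\tag{4}$$

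Set $h=2+(\phi-\phi(x_0))/d$, so that $h\ge1$ and $h(x_0)=2$. Let $l_n\le h\le u_n$ be obtained from $L_n$ and $U_n$ by the same normalization. Write $x\mapsto\langle a_t,x\rangle+a'_t$ for the tangent of $h$ at $t$.

Let $D=d+1$. The map $\Pi(x,r)=(x/r,1/r)$ is an involution of the half-space $\{r>0\}\subset\mathbb R^D$. Define

$$\begin{aligned}
K&=\{(y,s):\ s\ge0,\ \langle a_t,y\rangle+a_t's\le1\ \text{ for all }t\in\mathbb R^d\},\\
Q_n&=\{(y,s):\ s\ge0,\ \langle a_{t_j},y\rangle+a_{t_j}'s\le1\ \text{ for all }j\le n\},\\
P_n&=\operatorname{conv}\big(\{0\}\cup\{\Pi(t_j,h(t_j)):j\le n\}\big).
\end{aligned}$$

For $r>0$ we have

$$\Pi(x,r)\in K\iff h(x)\le r,\quad\ \Pi(x,r)\in Q_n\iff l_n(x)\le r,\quad\ \Pi(x,r)\in P_n\iff u_n(x)\le r.\tag{5}$$

The first two equivalences are immediate. In the third, weights $\gamma_j$ on the points $t_j$ correspond to weights $\gamma_jh(t_j)/r$ on the points $\Pi(t_j,h(t_j))$, with the remaining weight on $0$. Thus $P_n\subset K\subset Q_n$, the known sets $P_n$ increase, and the known sets $Q_n$ decrease.

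To *test* a point $w=(y,s)$ is to evaluate at $t_{n+1}=y/s$ if $s>0$, and at $t_{n+1}=t_1$ otherwise. The test is *positive* if $w\in P_{n+1}$, and *negative* otherwise. Since $l_{n+1}=u_{n+1}$ at $t_{n+1}$, (5) shows that

$$\text{after a negative test,}\quad w\notin\operatorname{int}Q_{n+1}.\tag{6}$$

This also holds when $s\le0$, because $Q_{n+1}\subset\{s\ge0\}$.

**Lemma 1.** *The set $K$ lies in $\{0\le s\le1\}$ and in the ball of radius $2d\Lambda$ about the origin. It contains a ball of radius $1/(8\Lambda)$.*

*Proof.* The set $K$ is the closure of its part in $\{s>0\}$, so (5) describes it. Since $h\ge1$, we have $s\le1$. By (3) and (4), $h(x)\ge|x|$ when $|x|\ge2\sqrt\Delta+2d$. Hence $|y|\le2\sqrt\Delta+2d$ on $K$, and $2\sqrt\Delta+2d+1\le2d\Lambda$.

For $|x|\le1$, (3) gives $\phi(x)-\min\phi\le\sqrt\Delta+\kappa_1/2+\Delta/2\le\Lambda/2$, so $h(x)\le2\Lambda$. Therefore $K\supset\{|y|\le s\le1/(2\Lambda)\}$. This set contains the ball of radius $1/(8\Lambda)$ about $(0,1/(4\Lambda))$. ∎

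### 3.2. Initialization

Below, $P$ and $Q$ denote the current sets $P_n$ and $Q_n$.

> **Algorithm 1 (Initialization).**
>
> 1. Run the center of gravity method (F1) for $\phi$ on the ball $\{|x|\le2\sqrt{1+\Delta}\}$, with $\lceil3d\log(3\Lambda)\rceil$ evaluations. Its first point is $t_1=0$. Let $x_0$ be the best point found, and let $E\subset\mathbb R^D$ be the ball of radius $2d\Lambda$ about the origin.
> 2. Shrink $E$ about its center by the factor $2D$, and test the $2D$ endpoints of the axes of the shrunken ellipsoid. If the test at some $w$ is negative, choose a half-space $H\supset Q$ with $w\in\partial H$, replace $E$ by the smallest ellipsoid containing $E\cap H$, and repeat this step.
> 3. Set $R=P$ and let $z$ be the centroid of $R$.
> 4. While $Q\not\subset z+4(R-z)$, choose $v\in Q$ on the boundary of $z+4(R-z)$ and test $(z+v)/2$. As soon as a test is positive, return to step 3.

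Let $n_1$ be the total number of evaluations used. The final center $z$ is fixed from now on.

### 3.3. Iterative tangency point selection

> **Algorithm 2 (Selection by largest dilation).** For $n=n_1,n_1+1,\dots$:
>
> 1. Compute $\lambda_n=\min\{\lambda\ge1:\ Q_n\subset z+\lambda(P_n-z)\}$.
> 2. Choose $v_n\in Q_n$ on the boundary of $z+\lambda_n(P_n-z)$.
> 3. Test $w_n=z+\lambda_n^{-3/4}(v_n-z)$.

The sequence $(\lambda_n)$ is nonincreasing and bounded by $4$. Steps 1 and 2 require one linear program per vertex of $Q_n$. For $d=1$ they compare two polygons in the plane.

## 4. Convergence Analysis

We first bound the cost of the initialization. A packing argument then shows that $\log\lambda_n\le Cn^{-2/d}$, and a dilation inequality transfers this estimate to the moments.

### 4.1. Preliminary lemmas

**Lemma 2.** *We have $n_1\le C^d+Cd^3\log\Lambda$. Moreover, $K-z$ contains a convex body $S=-S$ with $\operatorname{vol}K\le8^D\operatorname{vol}S$.*

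*Proof.* *Step 1.* By (3), the ball contains a minimizer of $\phi$, and $\phi$ varies by at most $3\Lambda$ on it. Since $(1-1/e)^3<1/e$, (F1) gives (4).

*Step 2.* The half-space $H$ exists by (6). The inclusion $K\subset E$ holds initially by Lemma 1 and is preserved. In coordinates where $E$ is the unit ball, $H\subset\{\langle\xi,\cdot\rangle\le1/(2D)\}$ for a unit vector $\xi$. By (F2) and Lemma 1, $E$ is replaced at most $8D(D+1)\log(16d\Lambda^2)$ times. When all tests are positive, $P$ contains a cross-polytope of inradius $1/(2D^{3/2})$ in these coordinates. Hence

$$\operatorname{vol}K\le(2D^{3/2})^D\operatorname{vol}P.\tag{7}$$

*Steps 3 and 4.* Call a *round* a period during which $R$ is fixed. Within a round, translate so that $z=0$ and put $S=R\cap(-R)$. By (F3), $\operatorname{vol}S\ge2^{-D}\operatorname{vol}R$.

Suppose that the test at $v/2$ is negative. By (6), there is $q$ with $\langle q,v\rangle=2$ and $\langle q,\cdot\rangle\le1$ on the updated $Q$, hence on $S$. Every later point $v'$ of the round has $\langle q,v-v'\rangle\ge1$, so $v-v'\notin\operatorname{int}S$. The sets $v+S/2$ of one round therefore have disjoint interiors. They lie in $\frac92R$, so a round contains at most $18^D$ tests.

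Suppose that the test at $w=v/2\in\partial(2R)$ is positive. Choose $p$ with $\langle p,w\rangle=2$ and $\langle p,\cdot\rangle\le1$ on $R$. The set $\frac34w+\frac14S$ lies in the updated $P$. It misses $R$, because $\langle p,\cdot\rangle\ge5/4$ on it. Thus $\operatorname{vol}R$ grows by a factor at least $1+8^{-D}$ from one round to the next. By (7), there are at most $C^D$ rounds.

Adding these costs gives the bound on $n_1$. At termination $S\subset K\subset Q\subset4R$, so $\operatorname{vol}K\le8^D\operatorname{vol}S$. ∎

We write $K^\circ=\{p:\langle p,x\rangle\le1\text{ for all }x\in K\}$ for the polar body.

**Lemma 3.** *Let $S\subset K$ be any convex bodies in $\mathbb R^D$ with $S=-S$ and $\operatorname{vol}K\le8^D\operatorname{vol}S$, and let $\delta\in(0,1]$. Suppose that $(x_i,p_i)\in4K\times K^\circ$, $1\le i\le N$, satisfy*

$$\langle p_i,x_i\rangle=1,\qquad\langle p_i,x_j\rangle+\langle p_j,x_i\rangle\le2-\delta\quad(i\ne j).$$

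*Then $N\le C^D\delta^{-(D-1)/2}$.*

*Proof.* The hypotheses are preserved if we apply an invertible linear map to $S,K,x_i$ and its inverse transpose to $p_i$. By (F4), we may thus assume that $S$ and $S^\circ\supset K^\circ$ are each covered by $C^D$ unit balls.

Take a maximal family of points $x\in K$ whose sets $x+S/2\subset\frac32K$ have disjoint interiors. It has at most $24^D$ members, and the sets $x+S$ cover $K$. It follows that $8K+2K^\circ$ is covered by $C^D$ balls of radius $10$.

Let $\Gamma=\{1+j\sqrt\delta:\ j=0,\dots,\lfloor\delta^{-1/2}\rfloor\}\subset[1,2]$. For distinct labels $(i,\rho)$ and $(j,\rho')$ with $\rho,\rho'\in\Gamma$,

$$\langle\rho p_i-\rho'p_j,\ \rho x_i-\rho'x_j\rangle=(\rho-\rho')^2+\rho\rho'\big(2-\langle p_i,x_j\rangle-\langle p_j,x_i\rangle\big)\ge\delta.$$

Since $|x+p|^2\ge4\langle p,x\rangle$ for all vectors $x,p$, the points $\rho(x_i+p_i)\in8K+2K^\circ$ are at mutual distance at least $2\sqrt\delta$. A ball of radius $10$ contains at most $(11/\sqrt\delta)^D$ of them, and there are at least $N\delta^{-1/2}$ in total. ∎

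**Lemma 4.** *For all $n\ge2n_1$, we have $\log\lambda_n\le Cn^{-2/d}$.*

*Proof.* Translate so that $z=0$. Then $v_n,w_n\in Q_n\subset4K$. Fix $\eta\in(0,\log4]$ and consider the indices $n\ge n_1$ with

$$\eta<\log\lambda_n\le\tfrac76\eta.\tag{8}$$

*Positive tests.* Choose $p_n$ with $\langle p_n,v_n\rangle=1$ and $\langle p_n,\cdot\rangle\le1/\lambda_n$ on $P_n$. Then $\langle p_n,\cdot\rangle\le1$ on $Q_n$, so $p_n\in K^\circ$. For two positive indices $m<n$ we have $v_n\in Q_m$ and $w_m\in P_n$. Hence

$$\langle p_m,v_n\rangle+\langle p_n,v_m\rangle\le1+\lambda_m^{3/4}/\lambda_n\le1+e^{-\eta/8}.$$

*Negative tests.* By (6), choose $q_n$ with $\langle q_n,w_n\rangle=1$ and $\langle q_n,\cdot\rangle\le1$ on $Q_{n+1}$. Then $q_n\in K^\circ$. For two negative indices $m<n$ we have $v_n\in Q_{m+1}$ and $v_m/\lambda_m\in P_m\subset K$. Hence

$$\langle q_m,w_n\rangle+\langle q_n,w_m\rangle\le\lambda_n^{-3/4}+\lambda_m^{1/4}\le e^{-3\eta/4}+e^{7\eta/24}.$$

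Both final expressions are convex in $\eta$ and equal $2$ at $\eta=0$. At $\eta=\log4$ both are less than $1.86<2-(\log4)/10$. They are therefore at most $2-\eta/10$.

By Lemma 2, we can apply Lemma 3 with $\delta=\eta/10$ to the pairs $(v_n,p_n)$ and, separately, to the pairs $(w_n,q_n)$. Thus at most $C^d\eta^{-d/2}$ indices satisfy (8). Summing over the windows that start at $(7/6)^j\eta$, $j\ge0$, shows that at most $(C/\eta)^{d/2}$ indices have $\log\lambda_n>\eta$. Since $(\lambda_n)$ is nonincreasing, $\log\lambda_n\le C(n-n_1+1)^{-2/d}$, and the claim follows. ∎

For a polynomial $f$, let $\mu_f$ be the measure on $\mathbb R^D$ with the continuous density

$$\omega(y,s)=|f(y/s)|\,s^{-d-2}e^{-d/s}\quad(s>0),\qquad\omega(y,s)=0\quad(s\le0).$$

**Lemma 5.** *Let $\deg f\le k$ and $M=e^5(k+1)^2(k+d+2)^2/d$. Let $P\subset\mathbb R^D$ be a convex body, and let $o\in P$ have last coordinate $\sigma\in[1/4,1]$. Then, for all $\lambda\ge1$,*

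$$\mu_f\big(o+\lambda(P-o)\big)\le\lambda^M\mu_f(P).$$

*Proof.* Put $N=k+d+2$. For $s>0$ we can write $\omega=|\tilde f|\,\chi(s)$, where $\tilde f(y,s)=s^kf(y/s)$ is a polynomial of degree at most $k$ and $\chi(s)=s^{-N}e^{-d/s}$. We claim that, for every $\xi\in\mathbb R^D$,

$$\omega(o+\xi)\le M\int_0^1\omega(o+\tau\xi)\,\tau^d\,d\tau.\tag{9}$$

Let $s_\tau$ be the last coordinate of $o+\tau\xi$. We may assume $s_1>0$. Put $\epsilon=d/N^2\le1/(d+1)$ and $J=[1-\epsilon,1]$. For $\tau\in J$ we have $\tau^d\ge1/e$. We also have $\chi(s_\tau)\ge e^{-4}\chi(s_1)$, by the following two cases.

- If $s_1\ge\sigma$, then $s_\tau\le s_1$, and convexity gives $d/s_\tau\le d/s_1+d\epsilon/\sigma\le d/s_1+4$.
- If $s_1<\sigma$, then $0\le s_\tau-s_1\le\epsilon$. Since $(\log\chi)'(s)=d/s^2-N/s\ge-N^2/(4d)$, we get $\chi(s_\tau)\ge e^{-1/4}\chi(s_1)$.

For a univariate polynomial $g$ of degree at most $k$, expansion in Legendre polynomials and the Cauchy–Schwarz inequality give $\max_Jg^2\le(k+1)^2\epsilon^{-1}\int_Jg^2$. Therefore $\max_J|g|\le(k+1)^2\epsilon^{-1}\int_J|g|$. Taking $g(\tau)=\tilde f(o+\tau\xi)$ proves (9).

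For a unit vector $\xi$, let $F_\xi(\rho)=\int_0^\rho\omega(o+\tau\xi)\tau^d\,d\tau$. Applied to $\rho\xi$, (9) reads $\rho F_\xi'(\rho)\le MF_\xi(\rho)$. Hence $F_\xi(\lambda\rho)\le\lambda^MF_\xi(\rho)$. Integration in polar coordinates about $o$ finishes the proof. ∎

### 4.2. Convergence theorem

**Theorem 1 (Rate of convergence of the bounds).** *There is an absolute constant $C$ with the following property. Let $d\ge1$, let Assumption 1 hold, and let the points be chosen by Algorithms 1 and 2. Let $n\ge n_0:=C^d+Cd^3\log\Lambda$.*

*(i) For every $k\ge0$ and every polynomial $f$ of degree at most $k$,*

$$G^{(n)}(f)\le\Big[\exp\Big(C\,\frac{(k+1)^2(k+d)^2}{d}\,n^{-2/d}\Big)-1\Big]\int|f|\pi.\tag{10}$$

*Moreover, $\overline{\mathcal Z}^{(n)}/\underline{\mathcal Z}^{(n)}\le\exp(Cd\,n^{-2/d})$.*

*(ii) There is a constant $C_\phi$, independent of $n$ and $x$, such that*

$$\min\{1,\ U_n(x)-L_n(x)\}\le C_\phi(1+|x|)^4\,n^{-2/d}\qquad\text{for all }x\in\mathbb R^d.\tag{11}$$

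*Proof.* By Lemma 2, we can choose $C$ so that $n_0\ge2n_1$. Write $\lambda_n=1+\eta$. Since $Q_n$ is bounded, (5) forces $l_n>0$ everywhere.

(i) The point $w_0=\Pi(x_0,2)$ belongs to $P_n$. So does $o=(z+w_0)/2$, whose last coordinate lies in $[1/4,3/4]$. For $v\in Q_n$ we have $(v+\eta z)/(1+\eta)\in P_n$. A convex combination of this point with $w_0$ gives $(v+2\eta o)/(1+2\eta)\in P_n$. Thus

$$Q_n\subset o+(1+2\eta)(P_n-o).$$

Since $1+2\eta\le\lambda_n^2$, Lemma 5 yields $\mu_f(Q_n)\le\lambda_n^{2M}\mu_f(P_n)$.

Write $e^{-d\,l_n(x)}=d\int_{l_n(x)}^\infty e^{-dr}\,dr$ and substitute $(x,r)=\Pi(y,s)$, whose Jacobian has modulus $s^{-d-2}$. By (5),

$$\int|f|e^{-L_n}=d\,e^{2d-\phi(x_0)}\mu_f(Q_n),\qquad\text{and likewise}\qquad\int|f|e^{-U_n}=d\,e^{2d-\phi(x_0)}\mu_f(P_n).$$

Hence $\int|f|e^{-L_n}\le\lambda_n^{2M}\int|f|e^{-U_n}$. Both claims follow from Lemma 4 and $e^{-U_n}\le\pi$.

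(ii) In this part, $C_\phi$ and $c_\phi$ may depend on the target and change from line to line. Fix $x$ and put $X=1+|x|$. By (3) and convexity, $h(x)\le C_\phi X^2$, and $h$ is $C_\phi X$-Lipschitz on the unit ball about $x$. We have $\eta\le4\log\lambda_n\le Cn^{-2/d}$. So we may assume $\eta X^4\le c_\phi$ for a small $c_\phi$, since otherwise (11) is trivial.

Write $z=(y_z,s_z)$. For $0<r\le h(x)+1$, $w=\Pi(x,r)$ and $|\tau|\le\eta$, direct computation gives $w+\tau(w-z)=\Pi(x_\tau,r_\tau)$, where

$$r_\tau=\frac r{1+\tau-\tau s_zr},\qquad x_\tau=x+\tau r_\tau(s_zx-y_z).$$

For small $c_\phi$ the denominator is at least $1/2$. Then $|r_\tau-r|\le C_\phi\eta X^4$ and $|x_\tau-x|\le C_\phi\eta X^3\le1$. Consequently,

$$\big|(h(x_\tau)-r_\tau)-(h(x)-r)\big|\le C_\phi\eta X^4.\tag{12}$$

First take $r=l_n(x)$ and $\tau=-\eta/(1+\eta)$. Then $w\in Q_n$, so $w+\tau(w-z)\in P_n\subset K$ and $h(x_\tau)\le r_\tau$. By (12), $h(x)-l_n(x)\le C_\phi\eta X^4$.

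Next take $0<r<\min\{u_n(x),h(x)+1\}$ and $\tau=\eta$. Then $w\notin P_n$, so $w+\tau(w-z)\notin Q_n$ and $h(x_\tau)>r_\tau$. By (12), $\min\{1,u_n(x)-h(x)\}\le C_\phi\eta X^4$. Since $U_n-L_n=d(u_n-l_n)$, this proves (11). ∎

**Remark 1.** Some initialization cost is unavoidable. An upper envelope with a small relative gap gives an approximate sampler, and sampling needs $\Omega(\log\kappa)$ evaluations at condition number $\kappa$ already for $d=2$ [16]. We do not claim that $n_0$, or the dependence on $k$ in (10), is optimal.

## 5. Application to the Gaussian envelopes

We now keep the envelopes of [1] and change only the choice of the points.

**Theorem 2.** *Let Assumption 2 hold, and let the points be chosen by Algorithms 1 and 2.*

*(i) The points are dense in $\mathbb R^d$. If $A(\cdot)$ is locally bounded, then $G_{\rm g}^{(n)}(f)\to0$ for every measurable $f$ with $\int|f|\,\overline b(\cdot;t_1)<\infty$.*

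*(ii) If $A(t)\preceq\kappa B(t)$ for all $t$, then $G_{\rm g}^{(n)}(f)\le(\kappa-1)\,G^{(n)}(f)$. In particular, (10) holds for $G_{\rm g}^{(n)}$ with the extra factor $\kappa-1$.*

*Proof.* Fix $x$, and choose $t^{(n)}\in\{t_1,\dots,t_n\}$ with $\ell_{t^{(n)}}(x)=L_n(x)$.

(i) The function $t\mapsto\phi(x)-\ell_t(x)$ is continuous, because a differentiable convex function is $C^1$. It is positive for $t\ne x$ by (1), and nondecreasing along rays from $x$ by convexity. It is therefore bounded away from zero outside every ball about $x$. By (11) it tends to zero along $t^{(n)}$, so $t^{(n)}\to x$. This proves density.

If $A$ is locally bounded, it follows that $\underline b(x;t^{(n)})\to\pi(x)$. Also $\pi(x)\le\overline b(x;t^{(n)})\le e^{-L_n(x)}\to\pi(x)$. Dominated convergence gives the claim.

(ii) Write $t=t^{(n)}$ and $\delta=\frac12(x-t)^\top B(t)(x-t)$. We have

$$e^{-\delta}-e^{-\kappa\delta}\le(\kappa-1)\delta e^{-\delta}\le(\kappa-1)(1-e^{-\delta}).$$

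Multiplying by $e^{-L_n(x)}$ gives

$$\overline b(x;t)-\underline b(x;t)\le(\kappa-1)\big(e^{-L_n(x)}-\overline b(x;t)\big)\le(\kappa-1)\big(e^{-L_n(x)}-e^{-U_n(x)}\big).$$

Integrate against $|f|$. ∎

For $d=1$, continuous curvatures and $f(x)=x^k$, part (i) gives the convergence asserted in [1, Theorem 1]. The refinement property is now a conclusion, and it holds on every compact set.

**Remark 2.** The application in [1] is the variance of an importance sampler with unnormalized target $p$, proposal $q$ and test function $m$. This variance is determined by $\int p$, $\int mp$ and $\int m^2p^2/q$. If $p$ and $p^2/q$ satisfy Assumption 1, two runs enclose it with a gap $O(n^{-2/d})$ for every polynomial $m$.

## 6. Optimality of the rate

For $0<\nu\le\beta$, let $\mathcal F(\nu,\beta)$ be the class of functions $\phi$, minimized at the origin, for which $\phi-\frac\nu2|\cdot|^2$ is convex and $\phi-\frac\beta2|\cdot|^2$ is concave. They satisfy Assumption 2 with $A=\beta I$ and $B=\nu I$. A *certified method* is any deterministic adaptive procedure whose output $[\underline{\mathcal Z},\overline{\mathcal Z}]$ contains $\mathcal Z$ for every $\phi\in\mathcal F(\nu,\beta)$. It need not use envelopes.

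**Theorem 3.** *Let $n,d\ge1$.*

*(i) Let $0<\gamma\le(\beta-\nu)/2$. On every target $\phi\in\mathcal F(\nu+\gamma,\beta-\gamma)$, a certified method for $\mathcal F(\nu,\beta)$ that makes at most $n$ evaluations returns*

$$\underline{\mathcal Z}\le\exp\Big(-c\,\frac\gamma\beta\,d\,n^{-2/d}\Big)\mathcal Z.$$

*(ii) For $\phi=\frac12|\cdot|^2$, $B=I$, $A=\kappa I$ and any $n$ tangency points,*

$$G_{\rm g}^{(n)}(1)\ge c\min\{1,(\kappa-1)\,d\,n^{-2/d}\}\,\mathcal Z.$$

*Proof.* (i) Let $T$ consist of the origin and the points evaluated on the input $\phi$, so that $|T|\le2n$. Put $\varrho(x)=\operatorname{dist}(x,T)$.

We have $\pi\le\pi(0)$ everywhere, and $\pi\ge e^{-d/2}\pi(0)$ on $\{|x|^2\le d/\beta\}$. Under the law $\pi/\mathcal Z$, any ball of radius $r$ thus has probability at most $(e\beta r^2/d)^{d/2}$. Hence

$$\Pr(\varrho\le r)\le e^{-d}\qquad\text{for }r^2=\frac{d\,(2n)^{-2/d}}{e^3\beta}.\tag{13}$$

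We build a perturbation from a convex envelope, a device familiar from $C^{1,1}$ extension [17]. Let $g=\frac12|\cdot|^2+\frac12\varrho^2$, let $\hat g$ be its convex envelope, and put $\zeta=\hat g-\frac12|\cdot|^2$.

The function $g-|\cdot|^2$ is a minimum of affine functions, so $g(x+y)+g(x-y)\le2g(x)+2|y|^2$. Translating by $\pm y$ the convex combinations that define $\hat g(x)$ gives the same inequality for $\hat g$. Thus $\zeta+\frac12|\cdot|^2$ is convex and $\zeta-\frac12|\cdot|^2$ is concave.

Next, $\varrho(x)^2\le2\varrho(y)^2+2|y-x|^2$ gives

$$g(y)\ge\tfrac14\varrho(x)^2+\tfrac12|y|^2-\tfrac12|y-x|^2.$$

The right side is affine in $y$, so it also lies below $\hat g(y)$. Taking $y=x$, and using $\hat g\le g$, we obtain $\frac14\varrho^2\le\zeta\le\frac12\varrho^2$.

Therefore $\phi+\gamma\zeta$ belongs to $\mathcal F(\nu,\beta)$ and has the same values and gradients as $\phi$ on $T$. The method returns the same interval for both inputs. With $\theta=\gamma r^2/4\le d$, (13) gives

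$$\frac{\underline{\mathcal Z}}{\mathcal Z}\le\frac1{\mathcal Z}\int\pi e^{-\gamma\zeta}\le e^{-\theta}+e^{-d}(1-e^{-\theta})\le e^{-\theta/2}.$$

The last inequality is equivalent to $e^{-d}(1+e^{\theta/2})\le1$, which holds because $e^{-1}+e^{-1/2}<1$.

(ii) Here $\underline b(x;t)=\pi(x)e^{-(\kappa-1)|x-t|^2/2}$. By (13) with $\beta=1$, the gap is at least $(1-e^{-d})(1-e^{-(\kappa-1)r^2/2})\,\mathcal Z$. ∎

Part (ii) shows that the factor $\kappa-1$ in Theorem 2 is a property of the Gaussian envelopes. No choice of points removes it, whereas the log-affine envelopes avoid it.

**Corollary 1 (Minimax gap).** *Let $\kappa=\beta/\nu>1$, $\Lambda=2\kappa$ and $n\ge\max\{n_0,d^{d/2}\}$. Taking the infimum over certified methods with at most $n$ evaluations,*

$$c\Big(1-\frac1\kappa\Big)d\,n^{-2/d}\ \le\ \inf\ \sup_{\phi\in\mathcal F(\nu,\beta)}\frac{\overline{\mathcal Z}-\underline{\mathcal Z}}{\mathcal Z}\ \le\ C\Big(1-\frac1\kappa\Big)d\,n^{-2/d}.$$

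*Proof.* Note that $d\,n^{-2/d}\le1$. For the lower bound, apply Theorem 3(i) with $\phi=\frac{\nu+\beta}4|\cdot|^2$ and $\gamma=(\beta-\nu)/2$. For the upper bound, start at $t_1=0$ and return the shorter of the intervals of Theorems 1 and 2. Then use $\min\{1,\kappa-1\}\le2(1-1/\kappa)$. ∎

## 7. Generalisation to non log-concave targets

Suppose that $\psi=\phi+\alpha|\cdot|^2$ satisfies Assumption 1 for a known $\alpha\ge0$, and that some majorant $\overline\pi\ge\pi$ is known. The first condition holds whenever $\nabla\phi$ is Lipschitz with a known constant. It covers Student densities and finite Gaussian mixtures with a common covariance.

Run Algorithms 1 and 2 on $\psi$, let $L_n\le\psi\le U_n$ be the resulting functions, and set

$$\underline C_n=e^{\alpha|\cdot|^2-U_n}\ \le\ \pi\ \le\ \overline C_n=\min\{\overline\pi,\ e^{\alpha|\cdot|^2-L_n}\}.$$

**Theorem 4.** *For every measurable $f$ with $\int|f|\overline\pi<\infty$, the bounds (2) built on $\underline C_n$ and $\overline C_n$ converge to $\mathcal I(f)$. For $n\ge n_0$, their gap is at most*

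$$C_\psi\,n^{-2/d}\int|f(x)|\,(1+|x|)^4\,\overline\pi(x)\,dx.$$

*Proof.* We have $\underline C_n\ge\overline C_ne^{-(U_n-L_n)}$, so $\overline C_n-\underline C_n\le\overline\pi\min\{1,U_n-L_n\}$. Apply (11) to $\psi$. Integration gives the estimate, and dominated convergence gives the first claim. ∎

## 8. Conclusion

A single adaptive sequence of tangency points gives convergent bounds on moments in every dimension. For log-concave targets, the conditioning affects only the initialization. After that, the gap for the normalizing constant is optimal in both $n$ and $d$, up to an absolute constant.

These guarantees count evaluations of the target. We have not optimized the polyhedral computations or tested the method numerically. Two questions remain: the exact cost of the initialization, and whether the largest-gap rule of [1] attains the same rate.

## Appendix A. Classical results used in Section 4

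**(F1) Center of gravity method** [18, Theorem 2.1]. Let $\phi$ be convex and continuous on a convex body $X\subset\mathbb R^d$. The method evaluates at the centroid of the current body and cuts it with the subgradient. After $j$ evaluations, the best value is within $(1-1/e)^{j/d}(\max_X\phi-\min_X\phi)$ of $\min_X\phi$.

**(F2) Shallow cuts** [19, Section 3.3]. Let $\mathbb B$ be the unit ball of $\mathbb R^D$, $D\ge2$, and let $|\xi|=1$. The set $\{x\in\mathbb B:\langle\xi,x\rangle\le1/(2D)\}$ lies in an ellipsoid of volume

$$\frac{D+1/2}{D+1}\Big(\frac{D^2-1/4}{D^2-1}\Big)^{(D-1)/2}\operatorname{vol}\mathbb B\ \le\ e^{-1/(8(D+1))}\operatorname{vol}\mathbb B.$$

**(F3) Milman–Pajor inequality** [20]. If a convex body $R\subset\mathbb R^D$ has its centroid at $0$, then $\operatorname{vol}(R\cap(-R))\ge2^{-D}\operatorname{vol}R$.

**(F4) Milman's ellipsoid** [21, Chapter 7]. For every convex body $S=-S$ in $\mathbb R^D$, there is an ellipsoid $E=-E$ such that $S$ is covered by $C^D$ translates of $E$, and $S^\circ$ by $C^D$ translates of $E^\circ$.
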